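\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dlrom}{\ensuremath{\mathcal{DLRO}^{-\{\leq\}}}}
\newcommand{\dllog}{\ensuremath{\mathcal{DL}\mathit{+log}}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Loose}{\ensuremath{\mathsf{Loose}}}
\newcommand{\Block}{\ensuremath{\mathsf{Block}}}
\newcommand{\Unary}{\ensuremath{\mathsf{Unary}}}
\newcommand{\Unif}{\ensuremath{\mathsf{Unif}}}
\newcommand{\nexp}{\textsc{nexptime}}
\newcommand{\twoexp}{2-\textsc{exptime}}
\newcommand{\twonexp}{2-\textsc{nexptime}}
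\newcommand{\threeexp}{3-\textsc{exptime}}

\title{Decidable Safeness Conditions for Hybrid Knowledge Bases:\\
A Classification by Variable Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combinations of Description Logics and nonmonotonic rules are usually made decidable by a condition on where the variables of a rule occur, such as DL-safeness, weak safeness or guardedness. We determine which conditions of this kind are decidable. The setting is that of the g-hybrid knowledge bases of Heymans et al.: non-disjunctive rules with equality and negation as failure, open domains, and the logic \dlrom{}, which has $n$-ary roles and nominals but neither number restrictions nor transitive roles. A condition may inspect which variables are safe and which occur together in which kinds of literals, but not the order of arguments, and it must be closed under a few simplifications such as partial grounding. We prove that there are exactly seven maximal decidable conditions, and that a condition is decidable iff it has the finite model property. Four of the seven allow recursion through anonymous objects. Their satisfiability problems are complete for \nexp{}, \twoexp{}, \twonexp{} and \threeexp{}, and only one of them contains guardedness. The other three confine rule predicates to named objects, and only one of them contains weak safeness.
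\end{abstract}

\section{Introduction}\label{sec:intro}

Reasoning with a Description Logic (DL) knowledge base and a logic program is undecidable unless the rules are restricted, and the best known restrictions prescribe where variables must occur. Call a variable \emph{safe} if it occurs in a positive non-DL atom of the body. \emph{DL-safeness} \cite{MSS05,Ros05} asks that all variables be safe. The \emph{weak safeness} of \dllog{} \cite{Ros06} exempts the variables that occur only in positive DL atoms of the body. Both keep the predicates of the program on named objects. Heymans et al.\ \cite{HBPFV08} removed this limitation. Their \emph{g-hybrid knowledge bases} require \emph{guardedness} instead: some positive body atom, possibly a DL atom, contains all variables of the rule. For the DL \dlrom{}, they showed that satisfiability is then \twoexp-complete.

Each of these conditions came with its own decidability proof, and they have been compared by means of examples. Heymans et al.\ note that guardedness could be relaxed to loose guardedness, that it would still exclude simple Datalog rules, and that their translation depends on a relativized negation of roles. This leaves open how far such conditions can be relaxed, and whether there are decidable conditions of an altogether different kind.

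To see that the answer cannot be given rule by rule, consider the following rules, in which capitalized predicates belong to the DL:
\begin{align}
\p{rival}(X,Y)&\gets \p{Brewer}(X),\ \p{Brewer}(Y),\ X\neq Y \label{ex:a}\\
\p{route}(X,Y)&\gets \p{Relay}(X,Y,Z),\ \p{route}(Y,Z) \label{ex:b}\\
&\gets \p{rival}(X,Y),\ \naf \p{route}(X,Y) \label{ex:c}
\end{align}
Rule (\ref{ex:a}) is neither weakly safe nor guarded. We will see that reasoning is decidable if all rules shaped like any two of these three are allowed, and undecidable if all three shapes are allowed. The three decidable cases are decidable for different reasons.

We give a complete classification for non-disjunctive programs and \dlrom{}, under the semantics of \cite{HBPFV08}. The \emph{pattern} of a rule records its safe variables and the sets of variables of its literals, sorted by kind. A \emph{safeness condition} is any nonempty set of patterns that is closed under a few simplifications (Definition \ref{def:cond}). All the restrictions above are safeness conditions in this sense. Theorem \ref{th:main} states that a safeness condition is decidable iff it is contained in one of seven explicit conditions, and iff its satisfiable knowledge bases have finite models. It also gives the exact complexity of all seven.

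Three of the seven extend DL-safeness. A fourth extends guardedness and corresponds to a known fixed point logic \cite{BCS15}. The remaining three allow unguarded rules such as (\ref{ex:a}) together with equality, recursion and negation as failure on anonymous objects. To our knowledge these three classes of programs are new. The usual translation to fixed point logic does not help with them, since two-variable logic with fixed points is undecidable \cite{GOR99}. One of them is \threeexp-complete.

Section \ref{sec:prel} contains preliminaries. Section \ref{sec:cond} defines safeness conditions and states the classification. Sections \ref{sec:undec} and \ref{sec:dec} prove its negative and positive parts, and Section \ref{sec:lower} adds the lower bounds. Section \ref{sec:related} discusses related work, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We recall the DL and the semantics used in \cite{HBPFV08}, and some facts about tree decompositions.

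\subsection{The Description Logic \dlrom}

Roles $R$ of arity $n\geq 2$ and concepts $C$ are built from role names $P$, concept names $A$ and constants $o$:
\begin{align*}
R&\to \top_n \mid P\mid (\$i/n:C)\mid \neg R\mid R_1\sqcap R_2\\
C&\to \top_1\mid A\mid \neg C\mid C_1\sqcap C_2\mid \exists[\$i]R\mid\{o\}
\end{align*}
Over a domain $D$, the concept $\top_1$ denotes $D$, while the role $\top_n$ denotes \emph{some} subset of $D^n$ that includes the extensions of the $n$-ary role names of the knowledge base. The role $\neg R$ is the complement of $R$ in $\top_n$, and $(\$i/n:C)$ consists of the tuples of $\top_n$ whose $i$-th component is in $C$. The concept $\exists[\$i]R$ is the projection of $R$ to position $i$. The other constructors have their usual meaning. A knowledge base $\Sigma$ is a finite set of inclusions between concepts and between roles of equal arity. Arities are written in unary.

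\subsection{Hybrid Knowledge Bases}

Predicates other than equality are either \emph{DL predicates} or \emph{rule predicates}, and we speak of \emph{DL atoms} and \emph{rule atoms} accordingly. The DL predicates include the concept and role names of $\Sigma$ and the symbols $\top_n$. Any further DL predicates are unconstrained by $\Sigma$. Terms are variables and constants. A \emph{literal} is an atom $a$ or a \emph{naf-literal} $\naf a$, and $s\neq t$ stands for $\naf s=t$.

A \emph{rule} $\alpha\gets\beta$ has a finite disjunction of literals as its head $\alpha$ and a finite conjunction of literals as its body $\beta$. The head has at most one positive atom, which is not an equality. A \emph{constraint} has an empty head. The \emph{premises} of a rule are the positive rule atoms of its body. Its \emph{conclusion} is the positive rule atom of its head, if there is one. All other literals are \emph{tests}. A \emph{hybrid knowledge base} is a pair $(\Sigma,P)$ of a \dlrom{} knowledge base and a \emph{program}, that is, a finite set of rules.

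An \emph{interpretation} consists of a nonempty domain $D$, a map from the constants to $D$, not necessarily injective, and a set $M$ of true atoms over $D$. We denote it by $M$. The values of constants are \emph{named}, and the other elements are \emph{anonymous}. An instance of a rule over $D$ is \emph{active} if the tests in its body are true and those in its head are false. Inductively, a rule atom is \emph{derivable} if it is the conclusion of an active instance whose premises are derivable. Its \emph{rank} is the least height of a derivation.

\begin{definition}\label{def:model}
$M$ is a \emph{model} of $(\Sigma,P)$ if its DL atoms satisfy $\Sigma$, it satisfies every rule of $P$ read as a first-order clause, and every rule atom in $M$ is derivable.
\end{definition}

This is the semantics of \cite{HBPFV08}. There, one grounds $P$ over $D$, evaluates the DL literals, and asks for an answer set of the result. The reduct of that program consists of the active instances, and its least model consists of the derivable atoms. A \emph{free rule} $q(\vec X)\lor\naf q(\vec X)\gets$ of \cite{HBPFV08} can be replaced by the guarded rule $q(\vec X)\gets Q(\vec X)$ with a fresh DL predicate $Q$, so free rules need no special treatment.

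A knowledge base is \emph{satisfiable} if it has a model. Satisfiability of a predicate $q$ reduces to this by adding $\gets\naf q(\vec c\,)$ for fresh constants $\vec c$.

\subsection{Tree Decompositions}

A \emph{tree decomposition} of a family of subsets of a finite set $W$ is a tree whose nodes carry subsets of $W$, called bags. Every member of the family must lie in a bag, and the bags containing any given element must form a nonempty subtree. We use two standard facts. First, a set whose elements pairwise share a bag lies in a single bag. Second, the edges of a \emph{chordal} graph, one without chordless cycles of length at least four, have a tree decomposition whose bags are cliques.

A family of sets that is closed under subsets is \emph{$k$-acyclic} if, for every set $W$ of at most $k$ elements, the members contained in $W$ have a tree decomposition whose bags are members. A set of elements of a structure is \emph{guarded} if it has at most one element or is contained in a tuple of some relation. The next result combines the finite model property of the guarded fragment with the existence of finite $k$-acyclic guarded bisimilar covers.

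\begin{theorem}[Gr\"adel \cite{Gra99}, Otto \cite{Ott12}]\label{th:otto}
For every $k$, every satisfiable relational sentence of the guarded fragment with equality has a finite model whose family of guarded sets is $k$-acyclic.
\end{theorem}

\section{Safeness Conditions}\label{sec:cond}

\begin{definition}
The \emph{pattern} of a rule is the tuple $\pi=(V,V_s,H,E,E^+,E^-)$, where
\begin{itemize}
\item $V$ is the set of its variables, $V_s$ is the set of \emph{safe} variables, those occurring in a premise, and $H$ is the set of variables of its conclusion ($H=\emptyset$ if there is none);
\item $E$, $E^+$ and $E^-$ are the families of variable sets of, respectively, all its literals, its positive body atoms, and its naf-literals with a rule predicate.
\end{itemize}
Only sets of at least two variables are recorded in $E$, $E^+$ and $E^-$. The \emph{graph} of $\pi$ has vertex set $V$ and joins two variables if they lie in a common set of $E$.
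\end{definition}

The \emph{restriction} $\pi|_W$ to $W\subseteq V$ intersects every set with $W$ and drops the sets of fewer than two variables from the three families. It is the pattern that results from replacing the variables outside $W$ by constants.

\begin{definition}\label{def:cond}
A \emph{safeness condition}, or \emph{condition}, is a nonempty set $\CC$ of patterns that is closed under
\begin{itemize}
\item[(C1)] renaming of variables and restriction;
\item[(C2)] replacing $H$ by $\emptyset$, removing sets from $E^-$, and enlarging $V_s$.
\end{itemize}
It \emph{admits} a rule if it contains its pattern, and it admits $(\Sigma,P)$ if it admits all rules of $P$. It is \emph{decidable} if some algorithm decides satisfiability of the knowledge bases it admits.
\end{definition}

The operations in (C2) correspond to replacing a rule predicate in the conclusion or under negation by a DL predicate, and to adding a unary premise. DL-safeness ($V_s=V$) and guardedness ($V\in E^+$ or $|V|\leq 1$) are conditions. So are weak safeness, loose guardedness, and any bound on the number of variables.

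Safe variables matter only if they cannot reach anonymous elements. We call $\CC$ \emph{head-safe} if $H\subseteq V_s$ in all its patterns. The \emph{core} of a head-safe condition is $\{\pi|_{V\setminus V_s}\mid\pi\in\CC\}$. The core of any other condition is the condition itself.

\begin{definition}\label{def:four}
A pattern is \emph{triangulated} if its graph is chordal and every triangle lies in a set of $E^+$. We define four sets of patterns.
\begin{itemize}
\item \Loose: every edge of the graph lies in a set of $E^+$.
\item \Block: the pattern is triangulated, and no variable outside $H$ is adjacent to two variables of $H$.
\item \Unary: the pattern is triangulated, and $E^-=\emptyset$.
\item \Unif: the graph is chordal, every triangle lies in a set of $E$, and distinct sets of $E$ share at most one variable.
\end{itemize}
For $\mathsf{X}\in\{\Loose,\Block,\Unif\}$, let $\mathsf{X}^s$ consist of the patterns with $H\subseteq V_s$ and $\pi|_{V\setminus V_s}\in\mathsf X$.
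\end{definition}

All seven sets are conditions. Indeed, restriction passes to an induced subgraph, and (C2) changes neither $E$ nor $E^+$.

\begin{example}\label{ex:three}
Rule (\ref{ex:a}) is admitted by \Block, \Unary{} and \Unif. Rule (\ref{ex:b}) is admitted by \Loose{} and \Unary. Rule (\ref{ex:c}) is admitted by \Loose, \Block{} and \Unif. None of the four conditions admits all three rules. The rule
\[
\p{panel}(X,Y,Z)\gets \p{Judge}(X),\ \p{Judge}(Y),\ \p{Judge}(Z),\ \naf\p{biased}(X,Y,Z)
\]
is admitted only by \Unif.
\end{example}

\begin{theorem}\label{th:main}
For hybrid knowledge bases consisting of a \dlrom{} knowledge base and a non-disjunctive program, and for every safeness condition $\CC$, the following are equivalent.
\begin{enumerate}
\item $\CC$ is decidable.
\item Every satisfiable knowledge base admitted by $\CC$ has a finite model.
\item The core of $\CC$ is contained in one of \Loose, \Block, \Unary{} and \Unif.
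\end{enumerate}
The maximal decidable conditions are exactly the seven of Definition \ref{def:four}. Their satisfiability problems, with unbounded arities, are complete for the following classes.
\begin{center}\normalfont
\begin{tabular}{ll@{\qquad\qquad}ll}
\hline
\Loose & \twoexp & $\Loose^s$ & \twoexp\\
\Block & \twonexp & $\Block^s$ & \twonexp\\
\Unif & \nexp & $\Unif^s$ & \twonexp\\
\Unary & \threeexp & &\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The proof occupies the next three sections.

\section{Undecidable Conditions}\label{sec:undec}

Outside the four classes, one can express either the composition of roles or a sentence $\forall x\forall y\exists z\,\psi$ with equality. Satisfiability of such sentences, with $\psi$ quantifier-free and predicates of arity at most two, is undecidable by Goldfarb's theorem \cite{Gol84}; see also \cite{BGG97}.

\begin{theorem}\label{th:undec}
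If the core of $\CC$ is contained in none of \Loose, \Block, \Unary{} and \Unif, then $\CC$ is undecidable and admits a satisfiable knowledge base without finite models.
\end{theorem}

\begin{proof}
We use rules whose patterns arise from core patterns by (C1) and (C2), and we may disregard $V_s$. If $\CC$ is head-safe, this is because core patterns have $V_s=\emptyset$. Otherwise, restricting some pattern to a variable in $H\setminus V_s$ shows that the rule $\p{dom}(X)\gets$ is admitted, and premises $\p{dom}(X)$ make any variable safe without changing the meaning of a rule.

Some core pattern has an edge that lies in no set of $E^+$. Restricting to this edge shows that we can use the constraint
\[
\gets\naf\top_2(X,Y),
\]
which forces $\top_2=D^2$. For each role name $R$ we let $\Sigma$ define a name $\overline R$ as $\neg R$. If $R$ is binary, $\overline R$ is now its full complement. The constraints $\gets\naf\p{Eq}(X,X)$ and $\gets\naf\overline{\p{Eq}}(X,Y),\,X\neq Y$ make the role $\p{Eq}$ the identity.

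Call the sets in the family $E$ of a pattern its \emph{slots}. When $\top_n=D^n$, a slot of $n$ variables can be filled with either of the requirements $R(\vec X)$ and $\neg R(\vec X)$, with any order of arguments. We write a positive body atom if the slot is in $E^+$ and a naf-literal otherwise, using $R$ or $\overline R$ as appropriate. Binary slots that we do not mention are filled in this way with the true requirement $\top_2$. Tests with one variable and a DL predicate can be added freely. There are three cases.

\emph{Case 1: some core pattern has a chordless cycle of length at least four, or a triangle that lies in no set of $E$.} Restrict it to this cycle $X_1,\ldots,X_l$. The slots are then exactly the edges of the cycle, so we can forbid
\[
R(X_1,X_2)\land S(X_2,X_3)\land \bigwedge_{3\leq i<l}\p{Eq}(X_i,X_{i+1})\land\neg T(X_1,X_l).
\]
This expresses $R\circ S\subseteq T$, where each role may also be inverted.

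Given a set of tiles, let $\Sigma$ say that every element has exactly one tile, a $\p{Right}$-successor and an $\p{Up}$-successor, and that tiles match along these roles. Add
\[
\p{Right}\circ\p{Up}\subseteq\p{Diag},\qquad \p{Up}^{-1}\circ\p{Diag}\subseteq\p{Right}.
\]
A tiling of $\mathbb N^2$ yields a model. Conversely, in a model choose a $\p{Right}$-path $d_{0,0},d_{1,0},\ldots$ and an $\p{Up}$-path $d_{i,0},d_{i,1},\ldots$ for each $i$. The two inclusions give $\p{Right}(d_{i,j},d_{i+1,j})$ by induction on $j$, so we obtain a tiling. Tiling $\mathbb N^2$ is undecidable \cite{Ber66}.

\emph{Case 2: Case 1 does not apply, but some core pattern is not triangulated.} This pattern has a triangle that lies in a set of $E$ but in no set of $E^+$. Restricting to it and putting $\naf\top_3(X,Y,Z)$ in the ternary slot forces $\top_3=D^3$.

Some core pattern is not in \Unif. As Case 1 does not apply, two distinct slots of this pattern share two variables. A restriction to three variables therefore has the slots $\{X,Y,Z\}$ and $\{X,Y\}$. By choosing the order of arguments we can express
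\[
F_1(x,y,z)\to\neg R(x,y),\quad F_2(x,y,z)\to\neg S(y,z),\quad F_3(x,y,z)\to T(x,z).
\]
Fresh roles $F_1,F_2,F_3$ satisfying these implications and the axiom $\top_3\sqsubseteq\neg(\neg F_1\sqcap\neg F_2\sqcap\neg F_3)$ exist iff $R\circ S\subseteq T$. We continue as in Case 1.

\emph{Case 3: all core patterns are triangulated.} One of them is not in \Block, so it has a triangle $X,Y,Z$ with $X,Y\in H$ and $Z\notin H$. Its restriction to this triangle has $\{X,Y,Z\}\in E^+$ and $\{X,Y\}\in E$. Another is not in \Unary, so it has a restriction to two variables with $E^-=\{\{X,Y\}\}$.

Take a sentence $\forall x\forall y\exists z\,\psi$ as in Goldfarb's theorem. Treat its predicates as DL predicates, replace equality by $\p{Eq}$, and write $\psi$ as a disjunction of conjunctions $\psi_i$ of literals. Introduce a ternary role $F_i$ for each $i$. Each literal $\lambda$ of $\psi_i$ has at most two variables, so the first pattern provides a constraint expressing $F_i(x,y,z)\to\lambda$. For a rule predicate $q$, the two patterns also provide
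\[
q(X,Y)\gets F_i(X,Y,Z)\qquad\text{and}\qquad \gets\naf q(X,Y).
\]
The resulting knowledge base has a model over $D$ iff the sentence does.

In each case we obtain a computable family of knowledge bases with undecidable satisfiability. Each of them has models over the same domains as a first-order sentence computable from it, so unsatisfiability is recursively enumerable for the family. If every satisfiable member had a finite model, satisfiability would be recursively enumerable too, and hence decidable.
\end{proof}

\section{Decidable Conditions}\label{sec:dec}

We first eliminate the safe variables and the DL. We then describe models by local pieces, which settles \Loose{} and \Unary. A small model construction settles \Block{} and \Unif.

\subsection{Translation to Programs}

\begin{lemma}\label{lem:trans}
Let the core of $\CC$ be contained in $\mathsf X\in\{\Loose,\Block,\Unary,\Unif\}$. A knowledge base of size $n$ admitted by $\CC$ can be translated into a program admitted by $\mathsf X$ that has models over the same domains. The length of each rule and the number of constants are polynomial in $n$. The translation takes exponential time if $\CC$ is head-safe, and polynomial time otherwise.
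\end{lemma}

\begin{proof}
If $\CC$ is head-safe, replace the safe variables of each rule by constants in all possible ways. The new rules have core patterns. For both the old and the new program, induction on rank shows that derivable atoms contain only named elements. The omitted instances therefore have a false premise in every model of either program, and the models are the same.

We eliminate $\Sigma$ by a variant of the translation in \cite{HBPFV08}. Introduce a DL predicate for every concept and role expression in $\Sigma$. For each $n$-ary role $R$, add $\gets R(\vec X),\naf\top_n(\vec X)$. Express the role axioms and the meaning of the role constructors by constraints with $\top_n(\vec X)$ in the body. For each concept $\exists[\$i]R$, add $e(X_i)\gets R(\vec X)$ with a fresh rule predicate $e$. The concept axioms and the meaning of the concept constructors are then expressed by constraints with one variable, using $e(X)$ for $\exists[\$i]R$ and $X=o$ for $\{o\}$. All these rules have $E=E^+\subseteq\{V\}$, $E^-=\emptyset$ and $|H|\leq1$, so all four conditions admit them.
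\end{proof}

In the rest of this section, $P$ is such a program. It has $m$ rules, each of length at most $k$, where $k\geq3$. We assume that it contains a constant. Our algorithms try all ways of identifying constants, so we fix one and regard the constants as elements of a fixed set $C$ of named elements. Bounds such as ``exponential'' refer to $n$.

\subsection{Mosaics}

For a rule $r$, let $\varphi_r$ be the set of first-order literals stating that its body is true and its head is false. A \emph{mark} over a set $Y$ is a triple $(r,J,f)$, where $J\subseteq\varphi_r$ and $f$ is a partial map from $\vars(J)$ to $Y$. It is \emph{true} in an interpretation if $f$ extends to an assignment satisfying $J$.

\begin{definition}
Let $K\supseteq C$ be finite, and let $S$ be a set of at most $k$ elements outside $K$. A \emph{$K$-mosaic} on $S$ is a set $t$ of atoms and marks over $S\cup K$ such that:
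\begin{itemize}
\item[(M1)] if $f$ is total on $\vars(J)$ and satisfies $J$ in the atoms of $t$, then $(r,J,f)\in t$;
\item[(M2)] if $(r,J,f)\in t$ and $f'\subseteq f$, then $(r,J,f')\in t$;
\item[(M3)] if $(r,J_1,f_1),(r,J_2,f_2)\in t$, and $f_1,f_2$ are defined and equal on $\vars(J_1)\cap\vars(J_2)$, then $(r,J_1\cup J_2,f_1\cup f_2)\in t$;
\item[(M4)] $(r,\varphi_r,\emptyset)\notin t$ for every rule $r$.
\end{itemize}
\end{definition}

Keeping only the atoms and marks over $S'\cup K$, for $S'\subseteq S$, gives a $K$-mosaic on $S'$, the \emph{restriction} of $t$. In the same way, $t$ determines a $C$-mosaic on each set of at most $k$ elements of $S\cup(K\setminus C)$. In a model whose domain includes $S\cup K$, the true atoms and marks over $S\cup K$ form a mosaic, which we say is \emph{realized} by $S$. The number of atoms and marks over $S\cup K$ is at most
\[
\mu(K)=2^{k+1}m\,(|K|+k+1)^k .
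\]
Up to renaming $S$, there are thus $2^{O(\mu(K))}$ mosaics. Note that $\mu(C)$ is exponential, even when $m$ is.

A \emph{$K$-complex} $\XX$ consists of a set of vertices outside $K$, a family of \emph{faces}, and a $K$-mosaic on each face. Faces are sets of at most $k$ vertices. The empty set and all singletons are faces. A subset of a face is a face and carries the restricted mosaic. The atoms of all these mosaics form an interpretation $M_\XX$ over $K$ and the vertices. For each face $S$, its atoms over $S\cup K$ are exactly those of the mosaic on $S$.

A complex is \emph{$k$-acyclic} if its family of faces is. It is \emph{full} if every pair of vertices is a face, and every set of between $3$ and $k$ vertices whose triples are all faces is a face.

\begin{lemma}\label{lem:marks}
Let $\XX$ be a $K$-complex and $r\in P$. Then $M_\XX$ satisfies $r$ in each of these cases:
\begin{enumerate}
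\item $\XX$ is $k$-acyclic and \Loose{} admits $r$;
\item $\XX$ is full and the pattern of $r$ is triangulated.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that an assignment $h$ satisfies $\varphi_r$. We find a tree with a face $S_v$ at each node $v$, and attach each literal of $\varphi_r$ to one node, so that the following holds: whenever a variable $X$ occurs in literals attached to $u$ and $u'$, possibly with $u=u'$, we have $h(X)\in S_v\cup K$ for all $v$ on the path from $u$ to $u'$.

In case 1, take a tree decomposition, with faces as bags, of the faces contained in $h(V)\setminus K$. Any two variables of a literal occur in a positive body atom, which is true under $h$. If their values are distinct vertices, they therefore form a face. Hence the vertices in the image of a literal lie in one bag, and we attach the literal there.

In case 2, take a tree decomposition of the graph of $r$ into cliques $Q_v$. Attach each literal to a clique containing its variables, and put $S_v=h(Q_v)\setminus K$. Any three distinct elements of $S_v$ are the values of a triangle. This triangle lies in a positive body atom, so they form a face. By fullness, $S_v$ is a face.

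Root the tree. Let $J_v$ be the set of literals attached at or below $v$. Let $f_v$ be the restriction of $h$ to the variables that occur both in $J_v$ and in $\varphi_r\setminus J_v$. We show from the leaves upwards that the mosaic on $S_v$ contains $(r,J_v,f_v)$. For a child $u$ of $v$, the map $f_u$ has its values in $(S_u\cap S_v)\cup K$, so the mark of $u$ also belongs to the mosaic on $S_v$. By (M1), so does the mark given by $h$ on the literals attached to $v$. We combine these marks by (M3) and apply (M2). At the root, this contradicts (M4).
\end{proof}

We next account for derivability. Let $\TT$ be a set of $K$-mosaics that is closed under restriction and renaming and has exactly one member on $\emptyset$. For an atom $a\in t$, let $t|a$ be the restriction of $t$ to the elements outside $K$ that occur in $a$. Inductively, a pair $(t|a,a)$ is \emph{justified} if some $t'\in\TT$ with restriction $t|a$ contains an active instance with conclusion $a$, such that every premise $b$ is in $t'$ and $(t'|b,b)$ is justified. Here the instance takes its values in the elements of $t'$ and $K$, and its tests are evaluated in $t'$. We call $\TT$ \emph{good} if $(t|a,a)$ is justified for all $t\in\TT$ and all rule atoms $a\in t$.

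\begin{lemma}\label{lem:good}
\begin{enumerate}
\item The $K$-mosaics realized in a model whose domain includes $K$ form a good set.
\item For every good set $\TT$ there is a finite $k$-acyclic $K$-complex $\XX$ with mosaics from $\TT$, such that every rule atom of $M_\XX$ has a derivation in which the values outside $K$ of each instance form a face.
\item Given a set of $K$-mosaics that is closed under restriction and renaming and has one member on $\emptyset$, one can compute its largest good subset, or find that there is none, in time $2^{O(\mu(K))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, use induction on rank. An instance has at most $k$ values outside $K$, and we take for $t'$ the mosaic that they realize.

For 2, if $\TT$ has only its member on $\emptyset$, take the complex without vertices. Otherwise, introduce a $j$-ary predicate $Q_t$ for each $t\in\TT$ on $\{1,\ldots,j\}$, $j\geq1$. A sentence of the guarded fragment can state the following.
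\begin{itemize}
\item Every element satisfies some unary $Q_t$.
\item If $Q_t(\vec x)$ holds, then the components of $\vec x$ are distinct, no other $Q_{t'}$ holds of $\vec x$, and every nonempty tuple of distinct components of $\vec x$ satisfies the predicate of the corresponding renamed restriction of $t$.
\item If $t$ is the restriction of $t'$ to an initial segment, then $Q_t(\vec x)$ implies $\exists\vec y\,Q_{t'}(\vec x,\vec y)$. For the empty segment, this reads $\exists\vec y\,Q_{t'}(\vec y)$.
\end{itemize}
The sentence is satisfiable: meet the existential requirements one after another with fresh elements, labelling each new tuple and its subtuples as prescribed. By Theorem \ref{th:otto} it has a finite $k$-acyclic model, which we read as a complex. In this complex, a face carrying $t|a$ extends to a face carrying any given $t'\in\TT$ with restriction $t|a$. Induction on justification now gives the required derivations.

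For 3, compute the justified pairs, delete every mosaic that has a rule atom whose pair is not justified, and repeat. Closure under restriction and renaming is preserved. Justification is monotone in the set of mosaics, so no member of a good subset is ever deleted. The final set is good unless it is empty.
\end{proof}

\subsection{The Conditions \Loose{} and \Unary}

\begin{theorem}\label{th:loose}
If \Loose{} admits $P$, then $P$ has a finite model whenever it has a model, and this can be decided in doubly exponential time.
\end{theorem}

\begin{proof}
A model yields a good set of $C$-mosaics. A good set yields a finite model, by Lemmas \ref{lem:good}(2) and \ref{lem:marks}(1). To search for a good set, apply Lemma \ref{lem:good}(3), for each mosaic $t_0$ on $\emptyset$, to the set of all mosaics with restriction $t_0$.
\end{proof}

The other three conditions can impose requirements on all pairs of elements, and can use equality to forbid a second copy of an element. For \Unary{} we move such elements into $K$. The pairs that a complex leaves undefined are then copied from elsewhere. A copied pair may carry atoms that are not derivable, but no test can observe their removal.

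\begin{theorem}\label{th:unary}
If \Unary{} admits $P$, then $P$ has a finite model whenever it has a model, and this can be decided in triply exponential time.
\end{theorem}

\begin{proof}
A \emph{type} is a $C$-mosaic on one element, up to renaming. Let $\tau$ be the number of types. A \emph{certificate} consists of a set $K\supseteq C$ with $|K\setminus C|\leq\tau$, a set $\Theta$ of types, and a good set $\TT$ of $K$-mosaics, such that:
\begin{itemize}
\item[(a)] all elements outside $K$ in members of $\TT$ have types in $\Theta$;
\item[(b)] for all $\theta,\theta'\in\Theta$, possibly equal, $\TT$ has a member on two elements with types $\theta$ and $\theta'$.
\end{itemize}
A model yields a certificate. Let $K$ consist of $C$ and the anonymous elements whose type is realized only once, let $\Theta$ be the set of the other realized types, and let $\TT$ be the set of realized $K$-mosaics.

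Conversely, take a certificate and the complex $\XX$ of Lemma \ref{lem:good}(2). We define a $C$-complex $\XX'$ on the vertices of $\XX$ and the elements of $K\setminus C$. It has two kinds of faces.
\begin{itemize}
\item A set $S$ with $|S|\leq k$ is an \emph{old} face if $S\setminus K$ is a face of $\XX$. It carries the $C$-mosaic determined by that face.
\item A pair of vertices of $\XX$ that is not a face of $\XX$ is a \emph{new} face. By (a) and (b), some member of $\TT$ has two elements with the same types, and we copy the $C$-mosaic on these two elements.
\end{itemize}
These mosaics agree under restriction, and every pair is a face. Suppose that all triples of $S$ are faces, where $3\leq|S|\leq k$. They are old faces, so all pairs in $S\setminus K$ are faces of $\XX$. By $k$-acyclicity, $S\setminus K$ is a face of $\XX$. Thus $\XX'$ is full, and $M'=M_{\XX'}$ satisfies all rules by Lemma \ref{lem:marks}(2).

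The interpretation $M'$ extends $M_\XX$ only by atoms whose anonymous elements form a new face. The derivations given by Lemma \ref{lem:good}(2) do not mention such atoms, so they remain valid in $M'$. Let $M$ result from $M'$ by deleting the rule atoms that are not derivable in $M'$. Every deleted atom has two anonymous elements. Since $E^-=\emptyset$, a test with a rule predicate has at most one variable. Hence $M$ and $M'$ have the same active instances and the same derivable atoms. Consider an active instance whose premises are in $M$. As $M'$ satisfies it, it has a conclusion in $M'$. This conclusion is derivable, and so it is in $M$. Therefore $M$ is a finite model.

To find a certificate, enumerate $|K|$, the mosaic $t_0$ on $\emptyset$, and $\Theta$. Compute the largest good set of mosaics that have restriction $t_0$ and satisfy (a), and check (b). Both $\tau$ and $\mu(K)$ are doubly exponential, so this takes triply exponential time.
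\end{proof}

\subsection{The Conditions \Block{} and \Unif}

\begin{lemma}\label{lem:split}
A program admitted by \Block{} or \Unif{} can be transformed in polynomial time, preserving the condition and the domains of models, so that every rule has $|H|\leq1$ or $H=V$. For \Unif{} we can also ensure $E\subseteq\{V\}$.
\end{lemma}

\begin{proof}
Suppose that $V$ is the union of proper subsets $V_1,V_2$ that share at most one variable, with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Since $H$ is a clique, we may assume $H\subseteq V_1$. Move the literals that mention $V_2\setminus V_1$ to a new rule, whose conclusion is an atom with a fresh predicate on $V_1\cap V_2$. Make this atom a premise of the old rule. If a positive DL atom of the head is moved, write it as a naf-literal in the body. Models of the old program expand uniquely to models of the new one, and models of the new one restrict to models of the old one. The condition is preserved.

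Repeating this splits each rule into at most $k$ rules whose graphs are connected and have no cut vertex, or are empty. Let $A\neq V$ be a clique with $|A|\geq2$ in such a graph. Some path joins two distinct vertices of $A$ and has a nonempty interior outside $A$. By chordality, a shortest such path has only one interior vertex. This vertex lies outside $A$ and forms a triangle with two vertices of $A$. The definition of \Block{} excludes this for $A=H$, and that of \Unif{} excludes it for every $A\in E$.
\end{proof}

We assume this form and adjust $m$ and $k$. The next construction uses the royal elements and the three layers of witnesses of Gr\"adel, Kolaitis and Vardi \cite{GKV97}, as adapted to higher arities in \cite{KK14,Kie19}. Those witnesses are arranged cyclically, whereas derivations must be well-founded. We reconcile the two by choosing witnesses of least rank.

\begin{theorem}\label{th:small}
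If \Block{} or \Unif{} admits $P$ and $P$ has a model, then it has a model of doubly exponential size. If \Unif{} admits $P$ and $m$ is polynomial, the size can be made exponential.
\end{theorem}

\begin{proof}
Let $M$ be a model. An atom is \emph{small} if it is an instance of an atom of $P$ with at most one variable. A small atom contains at most one anonymous element, its \emph{owner}.

We define the \emph{type} of an anonymous element and the \emph{label} of a set $S$ of at most $k$ anonymous elements. For \Block, both are the realized $C$-mosaics, types being taken up to renaming. For \Unif, the type is the set of one-variable atoms of $P$ that are true of the element, and the label is the set of true atoms whose anonymous elements are exactly $S$. In both cases, the type of an element determines the true small atoms that it owns. An anonymous element is \emph{royal} if its type has fewer than $k$ realizations, and \emph{common} otherwise.

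\emph{Fragments.} For each rule atom $a\in M$, fix an active instance with conclusion $a$ and premises of smaller rank. Let $S(a)$ be the set of its anonymous elements. The \emph{fragment} of $a$ is the partial derivation that starts with this instance, expands every premise that is not small by its fixed instance, and so on. The small premises left unexpanded are its \emph{leaves}. They have smaller rank than $a$.

By Lemma \ref{lem:split}, an atom $b$ that is not small can only be derived by a rule with $H=V$. So $S(b)$ is the set of anonymous elements of $b$. It follows that the whole fragment of $a$ lies over $S(a)\cup C$. For \Unif, moreover, every atom in the fragment, including those in tests, is small or has exactly $S(a)$ as its set of anonymous elements. This gives the following in both cases.
\begin{quote}
$(*)$ Whether the instances in the fragment of $a$ are active depends only on the label of $S(a)$, the types of its elements, and the true atoms over $C$.
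\end{quote}

\emph{Keys.} A small rule atom $a\in M$ is \emph{demanding} if $S(a)$ contains a common element other than the owner of $a$. If a demanding atom has no common owner, its \emph{key} is the atom itself. If it has a common owner $d$, its key consists of the following, with $d$ replaced by a placeholder:
\begin{enumerate}
\item the atom $a$ and the type of $d$;
\item the set of small rule atoms of $M$ that are owned by $d$ and have smaller rank than $a$;
\item for \Block{} only, the set $R$ of royal elements in $S(a)$ and the label of $R\cup\{d\}$.
\end{enumerate}
For each key $\kappa$, choose a demanding atom $a_\kappa$ of least rank with that key. Partition $S(a_\kappa)$ into the set $R_\kappa$ of its royal elements, the common owner $d_\kappa$ if there is one, and the nonempty set $G_\kappa$ of the other common elements.

\emph{The new interpretation.} The domain of $M'$ consists of $C$, the royal elements, and disjoint copies $G^i_\kappa$ of $G_\kappa$ for all keys $\kappa$ and all $i\in\mathbb Z_3$. The elements of $G_\kappa^i$ are called common and lie in \emph{layer} $i$. The map $o$ sends each copy to its original and fixes the other elements. An anonymous element $e$ is given the type of $o(e)$. We assign labels in three steps, always by copying along a type-preserving injection into $M$.
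\begin{itemize}
\item[(I)] A set $S$ of at most $k$ anonymous elements, at most one of them common, receives the label of $o(S)$. This includes $S=\emptyset$.
\item[(II)] Let $a$ be a small atom over the new domain such that $o(a)$ is demanding, with key $\kappa$. If $a$ has a common owner $e$, in layer $i$, its \emph{witness set} is $\{e\}\cup R_\kappa\cup G_\kappa^{i+1}$. Otherwise its witness set is $R_\kappa\cup G^0_\kappa$. Let $g_a$ be the bijection from this set to $S(a_\kappa)$ that sends $e$, if present, to $d_\kappa$ and agrees with $o$ elsewhere. The witness set receives the label of $S(a_\kappa)$ along $g_a$. For \Block, its subsets receive the restrictions of this label.
\item[(III)] Every remaining pair of anonymous elements for \Block, and every remaining set of at most $k$ anonymous elements for \Unif, receives the label of a set in $M$ with the same types. Such a set exists because every common type has at least $k$ realizations.
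\end{itemize}
The atoms of $M'$ are those that occur in labels.

No conflicts arise in (I) and (II). A set that meets two layers and lies in a witness set determines $e$, because there are three layers in cyclic order. It also determines $\kappa$, and hence the witness set and the bijection. Any other set $S$ labelled in these steps receives the label of $o(S)$. This is immediate unless $e\in S\subseteq\{e\}\cup R_\kappa$ in (II). That case arises only for \Block, where it follows from the third part of the key.

\emph{$M'$ satisfies all rules.} For \Unif, consider an instance with set $S$ of anonymous elements. Apart from equalities, each of its atoms is small or has exactly $S$ as its set of anonymous elements. The injection that supplied the label of $S$ therefore maps it to an instance in $M$ whose literals have the same truth values.

For \Block, the labelled sets form a $C$-complex in which all pairs are faces. By Lemma \ref{lem:marks}(2), it suffices to show that it is full. Let $3\leq|S|\leq k$, and suppose that all triples of $S$ are faces. If $S$ has at most one common element, it is a face by (I). Otherwise choose distinct common $y,y'\in S$, in different layers if possible. Every triple $\{y,y',z\}\subseteq S$ lies in a witness set. If $y$ and $y'$ are in different layers, they determine this witness set, which then contains $S$. If not, all common elements of $S$ are in one layer. Let $G^j_\kappa$ be the copy containing $y$. Then $y'$ and each $z$ lie in $G^j_\kappa\cup R_\kappa$, and this set is included in every witness set containing $y$ and $y'$. So $S$ is again a face.

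\emph{All rule atoms of $M'$ are derivable.} First let $a\in M'$ be a small rule atom. By (I), $o(a)\in M$, and we use induction on its rank.

If $o(a)$ is not demanding, then $S(o(a))$ consists of royal elements and possibly the owner. By (I) and $(*)$, the fragment of $o(a)$ can be copied to a partial derivation of $a$ in $M'$. The induction hypothesis applies to its leaves.

If $o(a)$ is demanding with key $\kappa$, then by (II) and $(*)$ the fragment of $a_\kappa$ can be copied along $g_a$ to a partial derivation of $a$. Each leaf $b$ is true in $M'$, and
\[
\rank(g_a(b))<\rank(a_\kappa)\leq\rank(o(a)).
\]
If $b$ is not owned by a common owner $e$ of $a$, then $o(b)=g_a(b)$. If it is, the first inequality and the second part of the key give $\rank(o(b))<\rank(o(a))$. In both cases the induction hypothesis applies to $b$.

Now let $a\in M'$ be a rule atom that is not small. The set of its anonymous elements was labelled along some injection $g$, and its image is $S(g(a))$. By $(*)$, the fragment of $g(a)$ can be copied to a partial derivation of $a$. Its leaves are true small atoms, which are derivable. Hence $M'$ is a model.

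\emph{Size.} If there are $\tau$ types, there are at most $N=|C|+k\tau$ named or royal elements. For \Unif, $\tau\leq2^{mk}$ and there are at most $mkN+mk\,\tau\,2^{mk}$ keys. For \Block, $\tau\leq 2^{\mu(C)}$ and the third part of the key contributes a further factor of at most $(N+1)^k2^{\mu(C)}$. Each key contributes at most $3k$ elements. The stated bounds follow.
\end{proof}

\section{Lower Bounds and the Classification}\label{sec:lower}

We use constants $0$ and $1$ to attach large numbers to elements, an idea from the lower bound for the triguarded fragment \cite{KRS26}. For $j=1,2$, the DL atoms $\p{Digit}_j(d,\vec z\,)$ with $\vec z\in\{0,1\}^n$ give the binary digits of a number below $2^{2^n}$, the $j$-th number of $d$. A binary relation on elements is \emph{regular} if a fixed deterministic finite automaton recognizes it when it reads the four numbers of a pair in parallel, least significant digit first. Equality and successor of numbers, with or without wrap-around, are regular.

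\begin{lemma}\label{lem:num}
For each regular relation there is a program of size polynomial in $n$ that forces a binary DL predicate $R$ to denote this relation. Any assignment of numbers, on any domain with $0\neq1$, expands to a model. The program is admitted by \Block, \Unary, $\Block^s$ and $\Unif^s$.
\end{lemma}

\begin{proof}
Take the facts $\p{bit}(0)$ and $\p{bit}(1)$ for a rule predicate $\p{bit}$, the constraint $\gets 0=1$, and a DL predicate $S_q$ for each state $q$. For the initial state $q_0$, add $S_{q_0}(X,Y,0,\ldots,0)\gets$. For each $0\leq i<n$ and each transition from $q$ to $q'$, add
\[
S_{q'}(X,Y,\vec v\,)\gets S_q(X,Y,\vec u\,),\ \delta,\ \p{bit}(Z_1),\ldots,\p{bit}(Z_i),
\]
where $\vec u=(Z_1,\ldots,Z_i,0,1,\ldots,1)$ and $\vec v=(Z_1,\ldots,Z_i,1,0,\ldots,0)$, and $\delta$ tests the digits of $X$ and $Y$ at $\vec u$ for the letter of the transition. At the address $(1,\ldots,1)$, let similar rules require $R(X,Y)$ if $q'$ is accepting, and forbid it otherwise.

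In every model the predicates $S_q$ include the run on each pair, so $R$ is correct. Interpreting them as exactly these runs gives a model. Every rule is guarded or has only two variables, has $H=\emptyset$ and $E^-=\emptyset$, and has at most two unsafe variables. So the four conditions admit it.
\end{proof}

\begin{theorem}\label{th:hard}
Satisfiability is \twoexp-hard for \Loose{} and $\Loose^s$, \nexp-hard for \Unif, \twonexp-hard for \Block, $\Block^s$ and $\Unif^s$, and \threeexp-hard for \Unary.
\end{theorem}

\begin{proof}
Both \Loose{} and $\Loose^s$ admit $\gets q$ for every conjunctive query $q$ over DL predicates. Entailment of such queries is \twoexp-hard already for $\mathcal{ALCI}$ \cite{Lut08}, which \dlrom{} contains.

\Unif{} admits all rules with two variables. Two-variable constraints and axioms $\top_1\sqsubseteq\exists[\$1]R$ express the Scott normal form of two-variable logic, whose satisfiability problem is \nexp-hard; see \cite{GKV97}.

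Given a set of tiles, a distinguished tile and $n$ in unary, it is \twonexp-hard to decide whether the torus of side $2^{2^n}$ has a tiling that uses the distinguished tile; see \cite{BGG97}. Read the two numbers of an element as coordinates. By Lemma \ref{lem:num}, define roles for ``same position'', ``right neighbour'' and ``upper neighbour''. Let $\Sigma$ say that each element has exactly one tile and both neighbours, that elements at the same position have the same tile, that neighbours have matching tiles, and that some constant has the distinguished tile. This knowledge base is satisfiable iff the tiling exists.

For \Unary{} we simulate an alternating Turing machine with doubly exponential space, which suffices by \cite{CKS81}. Its configurations on a given input are words of length $2^{2^n}$, with $n$ polynomial in the input. They begin and end with a marker $\#$ that is never visited, and one letter also carries the state. Every non-halting configuration has two successors. An inner letter of the $i$-th successor is $f_i(a,b,c)$, where $a,b,c$ are the old letters at the preceding, the same and the following position.

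By Lemma \ref{lem:num}, define $\p{Same}$ and $\p{Succ}$ for equality and successor, without wrap-around, of first numbers. Define $\p{First}$ and $\p{Last}$, for the least and greatest number, as diagonals of regular relations. Let $\p{Cell}$ be a DL predicate. Ground facts make constants $o_0,o_1,\ldots,o_l$ cells with the numbers $0,1,\ldots,l$, where $l\geq1$ is the length of the input. The rules
\begin{align*}
\p{next}(U)&\gets\p{Succ}(U,V),\ \p{Cell}(V)\\
&\gets\p{Cell}(U),\ \naf\p{Last}(U),\ \naf\p{next}(U)\\
&\gets\p{Cell}(U),\ \p{Cell}(V),\ \p{Same}(U,V),\ U\neq V
\end{align*}
ensure that there is exactly one cell for each number.

A DL atom $L_a(x,u)$ says that $x$ has the letter $a$ at the cell $u$. Constraints allow at most one letter per pair. Ground facts and one-variable constraints make a constant $s$ carry the initial configuration. Let $\p{Any}$ be an otherwise unconstrained DL predicate. For $i=1,2$ and all letters $a,b,c$, add
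\begin{align*}
\p{ok}_i(X,Y,U,V)\gets{}&\p{Any}(X,Y,U,V,V),\ \p{Last}(V),\ L_\#(Y,V)\\
\p{ok}_i(X,Y,U,V)\gets{}&\p{Any}(X,Y,U,V,W),\ \p{Succ}(V,W),\ \p{Cell}(W),\ \p{ok}_i(X,Y,V,W),\\
&L_a(X,U),\ L_b(X,V),\ L_c(X,W),\ L_{f_i(a,b,c)}(Y,V)\\
\p{acc}_i(X)\gets{}&\p{ok}_i(X,Y,o_0,o_1),\ L_\#(Y,o_0),\ \p{acc}(Y).
\end{align*}
For each letter $a$ that carries a non-rejecting state, add $\p{acc}(X)\gets L_a(X,U),\p{Cell}(U),\gamma$. Here $\gamma$ is empty for an accepting state and is $\p{acc}_1(X),\p{acc}_2(X)$ for a universal state. For an existential state there are two rules, one for each $\p{acc}_i(X)$. Finally add $\gets\naf\p{acc}(s)$. All these rules are guarded or have at most one variable, and have $E^-=\emptyset$. So \Unary{} admits them.

Suppose that $x$ carries a non-halting configuration and that $\p{acc}_i(x)$ is derived from $\p{acc}(y)$. The derivation of $\p{ok}_i(x,y,o_0,o_1)$ passes through all cells, so $y$ carries the $i$-th successor. By induction on rank, $\p{acc}(x)$ holds for an element carrying a configuration only if that configuration is accepting. Thus the machine accepts if there is a model.

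Conversely, suppose that it accepts. Take one element for each cell and one for each configuration, let $\p{Any}$ be total, and interpret the rule predicates by their derivable atoms. Then $\p{acc}(s)$ is derivable, and we have a model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem \ref{th:undec}, each of 1 and 2 implies 3. Conversely, 3 implies 1 and 2 by Lemma \ref{lem:trans} and Theorems \ref{th:loose}, \ref{th:unary} and \ref{th:small}. In the case of Theorem \ref{th:small}, we guess an interpretation of the stated size $N$ and check Definition \ref{def:model} in time polynomial in $mN^k$. This also gives the upper bounds in the table, and Theorem \ref{th:hard} gives the lower bounds.

The core of a head-safe condition has $H=\emptyset$ throughout, so it lies in \Block{} if it lies in \Unary. Hence 3 holds iff $\CC$ is contained in one of the seven conditions. It remains to see that these are pairwise incomparable.

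The first four admit $\p{dom}(X)\gets$, and the head-safe ones do not. The head-safe ones admit $q(X,Z)\gets q(X,Y),q(Y,Z)$, and the first four do not. Next, consider constraints over DL predicates. Among the first four conditions, a positive cycle of length four is admitted only by \Loose, and $\gets\naf T(X,Y,Z)$ only by \Unif. Both \Block{} and \Unary{} admit $\gets\naf R(X,Y)$, which \Loose{} does not, and $\gets T(X,Y,Z),\naf R(X,Y)$, which \Unif{} does not. The same constraints separate the three head-safe conditions. Finally, rules (\ref{ex:b}) and (\ref{ex:c}) separate \Block{} and \Unary.
\end{proof}

\begin{corollary}\label{cor:guarded}
A safeness condition that admits all guarded rules is decidable iff it is contained in \Loose. One that admits all weakly safe rules is decidable iff it is contained in $\Loose^s$.
\end{corollary}

\begin{proof}
Of the seven conditions, only \Loose{} admits the guarded rules (\ref{ex:b}) and (\ref{ex:c}). Only $\Loose^s$ admits both a positive DL cycle of length four and transitivity of a rule predicate, and these are weakly safe.
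\end{proof}

\section{Relation with G-hybrid Knowledge Bases and other Related Work}\label{sec:related}

Theorem \ref{th:main} settles several points in the comparison of g-hybrid knowledge bases with \dllog{} in \cite{HBPFV08}.
\begin{itemize}
\item \emph{Relaxing guardedness.} Guarded and loosely guarded programs are admitted by \Loose, at the same complexity as g-hybrid knowledge bases. By Corollary \ref{cor:guarded}, no safeness condition can go further while keeping all guarded rules. To admit rule (\ref{ex:a}), one must give up either rules like (\ref{ex:b}) or rules like (\ref{ex:c}).
\item \emph{Guardedness and weak safeness.} No decidable safeness condition contains both. Each has a unique maximal decidable extension.
\item \emph{Negation of roles.} Taking complements in $D^n$ rather than in $\top_n$ amounts to adding $\gets\naf\top_n(\vec X)$. Already for $n=2$ this makes g-hybrid knowledge bases undecidable, because the other rules in Case 3 of Theorem \ref{th:undec} can all be guarded. For $n=2$, it is compatible with programs in \Block{} and with programs in \Unary. For all $n$, it is compatible with programs in \Unif.
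\end{itemize}

Decidability for \Loose{} is essentially known. This condition is the rule counterpart of clique-guarded negation, whose fixed point logic B\'ar\'any, ten Cate and Segoufin showed to be in \twoexp{} \cite{BCS15}. Guarded open answer set programs were treated by translation to guarded fixed point logic in \cite{HVV08}. Our direct proof uses the standard techniques of recording matches of subqueries and eliminating mosaics. We included it because the other cases build on it.

The closest first-order relative of \Block{} is Kiero\'nski's one-dimensional triguarded fragment \cite{Kie19}, which is \twonexp-complete with equality and constants. That of \Unif{} is the uniform one-dimensional fragment of Hella and Kuusisto \cite{HK14}, which is \nexp-complete with equality \cite{KK14}. Neither has recursion. Theorem \ref{th:small} adds well-founded derivations to their model constructions and, for \Block, chordal rule bodies that have no guard. The triguarded fragment itself is decidable only when equality is restricted \cite{KRS26}. The condition \Unary{} restricts negation instead, and we know of no earlier counterpart. Its lower bound uses recursion to visit doubly exponentially many cells.

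The individual sources of undecidability in Theorem \ref{th:undec} are also familiar. It is observed in \cite{Kie19,KRS26} that unguarded quantification over pairs conflicts with conjunctive queries, with loose guards, and, through Goldfarb's theorem, with equality, and that unguarded quantification over triples is undecidable as well. Our contribution is that the three cases are exhaustive, without assuming that a condition contains any particular fragment. Other classifications use other parameters, such as quantifier prefixes, both classically \cite{BGG97} and under the stable model semantics \cite{ZY10}, or sets of relational operators \cite{JK23}.

Some decidable formalisms rely on information that patterns do not record. The f-hybrid knowledge bases of Feier and Heymans \cite{FH13} give inequality a special role and depend on the direction of binary atoms. Gottlob et al.\ \cite{GHKL21} study stable models of guarded existential rules, where anonymous elements are Skolem terms under the unique name assumption. Theorem \ref{th:main} makes no claim about these settings.

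\section{Conclusions and Directions for Further Research}\label{sec:concl}

We classified the safeness conditions, understood as sets of variable patterns closed under (C1) and (C2), for non-disjunctive hybrid knowledge bases over \dlrom{}. Exactly seven are maximal among the decidable ones, and we determined the complexity of each. Guardedness and weak safeness lead to two of them. In this setting decidability coincides with the finite model property, so under every decidable condition a model can be found, if there is one, by grounding over a large enough finite domain.

The classification does not cover number restrictions, transitive roles or disjunction between rule atoms. Nor does it cover conditions that inspect the order of arguments, distinguish equality from DL predicates, or restrict the dependencies between predicates. It would be interesting to know whether there are still only finitely many maximal decidable conditions when patterns record such information.

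\end{document}
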